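# Worst-Case Throughput of Pricing-Based Resource Allocation and Base-Station Assignment for the Downlink in CDMA Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask what fraction of the optimal throughput can be guaranteed in a CDMA downlink when each base-station announces one price for power. We use the model of Lee, Mazumdar, and Shroff, in which data rates are variable but capped, throughput is first convex and then concave in power, and intercell interference is fixed. We first study one cell. If all transmission schemes are equally energy efficient, the Lagrangian bound is at most 5/4 times the optimum for any rate caps and channels, and 5/4 is best possible. We also find the exact worst case for a given spread of efficiencies, and for a given bound on self-interference. We then show that single-cell guarantees transfer to networks. If every base-station can come within a factor Γ ≤ 2 of its own Lagrangian bound for every set of mobiles, a distributed algorithm with step size ε attains a fraction 1 − Γ/4 − 2ε of the network optimum. The constant is 11/16 for equal efficiencies, and 1 − Γ/4 is optimal among guarantees that prices certify cell by cell. With fixed channels, the transient loss, measured in slots, is bounded in terms of ε, the number of candidate base-stations per mobile, and the dynamic range within a cell, independently of the size of the network.**

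***Index Terms*—Base-station assignment, CDMA networks, duality gap, nonconvex optimization, pricing, worst-case performance.**

## I. Introduction

Pricing is an attractive way to manage a cellular downlink. A base-station broadcasts one number, and each mobile decides where to connect and how much power to request. However, throughput is not concave in power, and a mobile can use only one base-station. Hence, prices that support an optimal allocation need not exist. When a few high-rate mobiles can fill a cell, this difficulty does not average out, and it is important to know how much it can cost.

Lee, Mazumdar, and Shroff [1], building on [2], develop a pricing-based power and rate allocation for one cell that loses at most the throughput of one mobile. They then use its prices to assign mobiles to base-stations, and evaluate that step by simulation. General estimates of the duality gap of separable problems [3], [4] are also additive, and allow a loss of about one mobile per cell. Such a loss can be most of the throughput, because self-interference keeps the throughput of a cell bounded as mobiles are added (see Remark 2). Pricing-based assignment has also been studied for proportional fairness [5], which is a different objective.

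Multiplicative guarantees are available from combinatorial optimization. After the power levels are discretized, the centralized configuration-LP method of Fleischer *et al.* [6] gives $1-1/e-\epsilon$, where $1-1/e\approx0.632$. Feige and Vondrák [7] improve this by a very small constant for the generalized assignment problem. To our knowledge, no better published guarantee applies to the joint problem of [1]. Better ratios are known under concavity. Chakrabarty and Goel [8] and Srinivasan [9] obtain $3/4$ for budgeted allocation, and Kalaitzis [10] improves this slightly. Kell and Sun [11] extend the method of [8] to valuations that are concave functions of a single sum. Lai *et al.* [12] obtain $0.828$ for concave utilities on identical servers. These results do not cover nonconcave utilities that differ from one base-station to another.

In this paper, we ask two questions. How large can the duality gap of one cell be, given that a mobile short of power can lower its data rate? And does a guarantee for one cell imply a guarantee for the network?

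For general sigmoidal utilities, the Lagrangian bound of a cell can be nearly twice its optimum. We show that the factor is at most $5/4$ in the model of [1] when the transmission schemes are equally efficient, and in particular when all mobiles use the same scheme. This holds even though individual utilities can be arbitrarily close to all-or-nothing. The reason is that a strongly nonconcave mobile needs most of the power, and self-interference limits what the other mobiles can obtain from the remainder.

The second question has an answer that does not depend on the shape of the utilities: a factor $\Gamma\le2$ in every cell gives a fraction $1-\Gamma/4$ in the network, up to the step size. Hence, we obtain $11/16$ for equally efficient schemes with arbitrary rate caps. We obtain $1/\sqrt2$ for arbitrary schemes when each mobile's processing gain is at least its operating $E_b/I_0$. Both constants exceed $1-1/e$, and both are approached by a distributed algorithm.

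Several ideas are borrowed. Comparing a greedy solution with one built around the marginal item is standard for knapsack problems. Raising a price only under overload, releasing one mobile at a time, and dividing the dual objective among the cells follow [8] and [11]. Our two-cell examples follow the pattern of the $3/4$ example for budgeted allocation [13]. Guarantees for proposal processes that depend on degree rather than size appear in [14]. The contributions here are the exact single-cell gaps, the transfer from one cell to many without concavity, its optimality for cell-by-cell certificates, and the transient bound for this problem.

The paper proceeds as follows. Section II gives the system model, and Section III treats one cell. Section IV presents the base-station assignment algorithm, and Section V studies its limits. Section VI concludes. The main proofs are in the appendices.

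## II. System Model

We consider a time-slotted downlink with $B$ base-stations and $M$ mobiles. Mobile $i$ may use any base-station in a nonempty candidate set $\mathcal B_i$, where $|\mathcal B_i|\le\Delta$. As in [1], every base-station transmits at its power limit, so intercell interference is fixed. We normalize that limit to one. If base-station $h$ allocates power $p\in[0,1]$ to mobile $i$, the signal to interference and noise ratio (SINR) is

$$s_{ih}(p)=\frac{p}{\theta(1-p)+a_{ih}}.$$

Here, $\theta\in[0,1]$ is the orthogonality factor, and $a_{ih}>0$ is the noise and intercell interference divided by the path gain. Except in Corollary 3, $a_{ih}$ does not change over time.

Let $W$ be the chip rate and $R_i^{\max}$ the rate cap of mobile $i$. Let $f_i(\gamma)$ be its packet success probability when $E_b/I_0=\gamma$. At the best data rate, its expected throughput is $U_{ih}(p)=\phi_i(s_{ih}(p))$, where $\phi_i(0)=0$ and

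$$\phi_i(s)=\max_{0<R\le R_i^{\max}}R f_i\!\left(\frac{Ws}{R}\right)=Ws\max_{\gamma\ge Ws/R_i^{\max}}\frac{f_i(\gamma)}{\gamma},\qquad s>0. \tag{1}$$

*Assumptions:*

(a) $f_i$ is continuous and nondecreasing, and its *energy efficiency* $\kappa_i=W\sup_{\gamma>0}f_i(\gamma)/\gamma$ is positive and finite.

(b) Each $U_{ih}$ is convex on $[0,p_0]$ and concave on $[p_0,1]$, for some $p_0\in[0,1]$ depending on $i$ and $h$.

Assumption (b) covers the shapes in [1, Remark 2]. By (1), $\phi_i$ is nondecreasing, $\phi_i(s)/s$ is nonincreasing, and $\phi_i(s)/s\to\kappa_i$ as $s\to0$. In particular, $U_{ih}$ is continuous.

The joint problem is

$$\text{(A)}\qquad T^*=\max\sum_i U_{i d_i}(p_i)\quad\text{subject to}\quad d_i\in\mathcal B_i,\quad p_i\ge0,\quad \sum_{i:d_i=h}p_i\le1\ \text{ for all }h.$$

The maximum willingness to pay of [1] is $\lambda_{ih}^{\max}=\max_{0\le p\le1}U_{ih}(p)/p$, where the ratio is extended continuously to $p=0$. Let $p_{ih}^\circ$ be the smallest maximizer. Our bounds use two parameters:

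$$\sigma=\theta\max_{i,\ h\in\mathcal B_i}s_{ih}(p_{ih}^\circ),\qquad K=\frac{\max_i\kappa_i}{\min_i\kappa_i}.$$

*Remark 1:* Both parameters can be bounded without knowing the channels. If all mobiles use the same $f_i$, then $K=1$. To bound $\sigma$, note that $U_{ih}(p)/p=\phi_i(s)(\theta+1/s)/(\theta+a_{ih})$ at $s=s_{ih}(p)$. If $\gamma_i^\circ$ maximizes $f_i(\gamma)(\theta R_i^{\max}+W/\gamma)$, then $s=\gamma_i^\circ R_i^{\max}/W$ maximizes this expression over all $s>0$. Hence, $\sigma\le\max_i\theta\gamma_i^\circ R_i^{\max}/W$. In particular, $\sigma\le1$ if each processing gain $W/R_i^{\max}$ is at least $\gamma_i^\circ$.

## III. Power and Rate Allocation in One Cell

At price $\lambda$, the net utility of mobile $i$ at base-station $h$ is

$$\pi_{ih}(\lambda)=\max_{0\le p\le1}\{U_{ih}(p)-\lambda p\}\ge0.$$

We call a maximizer a *best response*. The throughput that $h$ can obtain from a set $S$ of mobiles is at most the Lagrangian bound

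$$D_h^*(S)=\min_{\lambda\ge0}\Big\{\lambda+\sum_{i\in S}\pi_{ih}(\lambda)\Big\}. \tag{2}$$

In the rest of this section, we omit the index $h$.

*Remark 2:* The asymptotic optimality in [1] requires the optimal throughput to diverge with $M$. For $\theta>0$, however, $U_i(p)\le2\kappa_ip/\theta$ when $p\le1/2$, and at most one mobile receives more power than that. Thus, the throughput of a cell never exceeds $2\max_i\kappa_i/\theta+\max_iR_i^{\max}$.

In fact, the selection rule [1, (6)] has no positive worst-case ratio. Take $\theta=1$ and a common $f$ for which $f(\gamma)/\gamma$ attains its supremum. Give mobile 1 the value $a_1=1/2$ and a very small rate cap. Give all other mobiles $a_i=2$ and caps that do not bind. Then $\lambda_1^{\max}\ge2\kappa/3$, while every other mobile has $\lambda_i^{\max}=\kappa/2$ and requests the whole power. The rule selects only mobile 1 and obtains at most $R_1^{\max}$. The optimum is at least $\kappa/2$ for every $M\ge2$.

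### A. Two Allocations for an Overloaded Cell

Suppose that some mobiles request powers $w_i$ with total $1-y$, and that one further mobile $j$ requests $w$, where $0<y<w\le1$. Put

$$v_0=\sum_{i\ne j}U_i(w_i),\qquad v=U_j(w),\qquad x=\frac yw.$$

We may either give $j$ the remaining power, or serve $j$ in full and scale down the others. These allocations give

$$T'=v_0+U_j(y),\qquad T''=v+\sum_{i\ne j}U_i\Big(\frac{1-w}{1-y}\,w_i\Big). \tag{3}$$

Define

$$\Gamma_\sigma=\frac{2\sqrt{1+\sigma}}{1+\sqrt{1+\sigma}},\qquad \Gamma_K=1+\frac{K}{(1+\sqrt K)^2},\qquad \Gamma^\circ=\min\{\Gamma_\sigma,\Gamma_K\}.$$

Both expressions are increasing, so $\sigma$ and $K$ may be replaced by upper bounds.

*Proposition 1:* Under Assumptions (a) and (b), $v_0+xv\le\Gamma^\circ\max\{T',T''\}$.

*Proof:* See Appendix I. ■

Applying Proposition 1 to best responses at a price that minimizes (2) gives the following.

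*Corollary 1:* Under Assumptions (a) and (b), every set $S$ of mobiles in one cell has a power allocation with throughput at least $D^*(S)/\Gamma^\circ$. In particular, the throughput is at least $\frac45D^*(S)$ if $K=1$.

*Proof:* See Appendix II, which also constructs the allocation. ■

### B. Tightness

*Proposition 2:* Among cells that satisfy Assumptions (a) and (b), the following hold.

(a) For every $\sigma\ge0$, there is a cell with that value of $\sigma$ whose Lagrangian bound is $\Gamma_\sigma$ times its optimum.

(b) For every $K\ge1$, there are cells with that value of $K$ in which this ratio is arbitrarily close to $\Gamma_K$.

*Proof:* See Appendix III. ■

Hence, each bound is exact when its parameter is the only one restricted. The factor two of the knapsack problem can be approached only when both $\sigma$ and $K$ are unbounded.

## IV. Base-Station Assignment

For a price vector $\bar\lambda=(\lambda_1,\ldots,\lambda_B)\ge0$, let

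$$\pi_i(\bar\lambda)=\max_{h\in\mathcal B_i}\pi_{ih}(\lambda_h),\qquad D(\bar\lambda)=\sum_h\lambda_h+\sum_i\pi_i(\bar\lambda).$$

Summing $U_{ih}(p)\le\pi_i(\bar\lambda)+\lambda_hp$ over a feasible allocation shows that $T^*\le D^*$, where $D^*=\min_{\bar\lambda}D(\bar\lambda)$. An assignment divides $D(\bar\lambda)$ into the shares

$$D_h=\lambda_h+\sum_{i:d_i=h}\pi_i(\bar\lambda).$$

*Definition 1:* A feasible allocation is *$\alpha$-certified* by $\bar\lambda$ if the throughput $T_h$ of every cell satisfies $T_h\ge\alpha D_h$.

Such an allocation has throughput at least $\alpha D^*\ge\alpha T^*$. Moreover, each base-station can check its own inequality using reports from its own mobiles.

Propositions 3 and 4 below do not use the CDMA form of the utilities. They require that each $U_{ih}$ be continuous and nondecreasing, with $U_{ih}(0)=0$, $U_{ih}(1)>0$, and $\lambda_{ih}^{\max}=\sup_{p>0}U_{ih}(p)/p<\infty$. They also require the following condition, for a known $\Gamma\in[1,2]$.

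*Condition* $C(\Gamma)$: For every set $S$ of its candidate mobiles, each base-station $h$ can find a power allocation with throughput at least $D_h^*(S)/\Gamma$.

### A. The Algorithm

Let $\rho=1-\Gamma/4$, and fix a step size $\epsilon\in(0,1)$. Each mobile holds at most one *contract*, which consists of a base-station $h$ and a power $w_i>0$, and has value $v_i=U_{ih}(w_i)$. The mobile is *content* if $v_i-\lambda_hw_i=\pi_i(\bar\lambda)$.

Let $S_h$ be the set of mobiles with a contract at $h$. Write $w(S)$ and $v(S)$ for the total power and value of a set $S$ of contracts. We call $S$ *solvent* at $h$ if

$$\rho\,\lambda_h\,(1-w(S))\le(1-\rho)\,v(S). \tag{4}$$

That is, the unsold power, valued at the current price, must be small relative to the contracted throughput.

Initially, all prices are zero and there are no contracts. In each slot, the prices are broadcast and the following steps are executed in all cells in parallel.

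1) *Request.* Every mobile that has no contract and has $\pi_i(\bar\lambda)>0$ takes a contract attaining $\pi_i(\bar\lambda)$.

2) *Release.* While $w(S_h)>1$ and some member of $S_h$ is not content, base-station $h$ considers the one with the smallest index, say $j$. If $S_h\setminus\{j\}$ is solvent, it cancels the contract of $j$. Otherwise, it is *blocked* on $j$ for this slot and ends the step.

3) *Transmit or raise.*

   - If $w(S_h)\le1$, all contracts are served.
   - If $h$ is blocked on $j$, it uses the best of three allocations: the one given by $C(\Gamma)$ for $S_h$, the contract of $j$ alone, and the contracts of $S_h\setminus\{j\}$.
   - Otherwise, $w(S_h)>1$ and all members are content. The base-station uses any feasible allocation, and raises its price for the next slot by $\epsilon\min_{i\in S_h}v_i/w_i$.

Unused power may be given to any mobile. In the CDMA model with $\Gamma\ge\Gamma^\circ$, a blocked base-station may simply use the better of the two allocations in (3).

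This rule differs from [1, (9)] in three ways. Mobiles compare net utilities rather than profits per unit power. Prices never fall. Finally, a base-station may retain a mobile whose departure would leave too much expensive power unsold.

### B. Performance

Define

$$H=\max_h\frac{\max_i\lambda_{ih}^{\max}}{\min_iU_{ih}(1)},\qquad N=2+\frac{\log(H/\epsilon)}{\log(1+\epsilon)},\qquad \rho_\epsilon=\frac{\rho}{1+2\epsilon\rho}\ge1-\frac\Gamma4-2\epsilon.$$

In $H$, the index $i$ ranges over the candidate mobiles of $h$, and cells without candidates are omitted. Thus, $H$ measures the dynamic range within a cell.

*Proposition 3:* Under $C(\Gamma)$, each base-station raises its price at most $N$ times, and each mobile is released at most $\Delta N$ times. After at most $(B+M\Delta)N+1$ slots, prices and contracts no longer change, and the allocation is $\rho_\epsilon$-certified. Consequently,

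$$T^*\ge(1-\Gamma/4)\,D^*.$$

*Proof:* See Appendix IV. ■

The bound on the time of the last price change grows with the network. The next proposition shows that good throughput does not have to wait that long.

*Proposition 4:* Under $C(\Gamma)$, the total throughput in the first $n$ slots is at least $\rho_\epsilon(n-2\Delta N)\,T^*$.

*Proof:* See Appendix V. ■

For fixed $\Delta$, $H$, and $\epsilon$, the transient therefore costs a bounded number of slots, however many cells and mobiles there are. By Corollary 1, the CDMA model satisfies $C(\Gamma^\circ)$, which gives the following.

*Corollary 2:* Under Assumptions (a) and (b), Propositions 3 and 4 hold with $\rho=1-\Gamma^\circ/4$. In particular, we may take $\rho=11/16$ if $K=1$, and $\rho=1/\sqrt2$ if $\sigma\le1$. We may take $\rho>1-1/e$ whenever $K\le4$ or $\sigma\le6$.

Proposition 4 also applies to slowly varying channels if the algorithm is restarted every $n$ slots.

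*Corollary 3:* Suppose that, during $n\ge2\Delta N$ slots, every $a_{ih}$ stays within a factor $1+\delta$ of its initial value. Run the algorithm of Corollary 2 on the initial values, and choose the data rates in each slot by (1). Then the total throughput is at least $(1+\delta)^{-2}\rho_\epsilon(1-2\Delta N/n)$ times the sum of the optimal throughputs of those slots.

*Proof:* At any fixed power, each SINR changes by at most a factor $1+\delta$. So does each utility, since $\phi_i$ is nondecreasing and $\phi_i(s)/s$ is nonincreasing. Apply this once to the allocations of the algorithm and once to the optimal allocations, and use Proposition 4. ■

## V. Study of the Limits of Pricing

We now ask whether another use of the same prices could certify more.

*Proposition 5:* There are networks with two base-stations and three mobiles that satisfy Assumptions (a) and (b) and have the following properties.

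(a) For any given $\sigma\ge0$, no allocation is $\alpha$-certified by any prices for $\alpha>1-\Gamma_\sigma/4$.

(b) For any given $\sigma\ge0$, $T^*/D^*\le(3+2\sigma)/(4+3\sigma)$.

(c) For any given $\delta>0$, $K=1$ and $T^*/D^*\le7/10+\delta$.

*Proof:* See Appendix VI. ■

As $\sigma$ varies, $\Gamma_\sigma$ takes every value in $[1,2)$. Hence, $1-\Gamma/4$ is the best constant for cell-by-cell certificates under $C(\Gamma)$. Parts (b) and (c) show that, for $\sigma\le1$ or $K=1$, little is gained by letting the surplus of one cell cover the deficit of another.

Table I evaluates these formulas, with guarantees rounded down and limits rounded up. The second row covers the multi-cell experiment of [1] with $\theta=1$. There, the faster class has $W/R_i^{\max}=8$ and $\gamma_i^\circ\approx4.5$.

**TABLE I. Worst-Case Fraction of the Lagrangian Bound**

| Class | One cell (tight) | Network guarantee ($\epsilon\to0$) | Upper limit on network guarantee |
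|---|---|---|---|
| $\sigma=0$ | 1 | 0.750 | 0.750 |
| $\sigma\le0.57$ | 0.899 | 0.721 | 0.726 |
| $\sigma\le1$ | 0.853 | 0.707 | 0.715 |
| $K=1$ | 0.800 | 0.687 | 0.700 |

*Remark 3:* Proposition 5 limits guarantees measured against the Lagrangian bound. It is not a computational hardness result. Its examples also treat the $a_{ih}$ as free parameters. For $\sigma\le1$, the shared mobile in parts (a) and (b) has $a_{ih}=1$ at both base-stations, as it would midway between two cells on one carrier without noise. The other examples give it a higher SINR at both base-stations, and so correspond to cells on separate carriers.

## VI. Conclusion

We have determined the worst-case duality gap of a variable-rate CDMA cell as a function of its self-interference, and as a function of the spread of its energy efficiencies. We have also shown that a factor $\Gamma\le2$ in every cell yields a fraction $1-\Gamma/4$ in the network. A distributed algorithm approaches this fraction, and its transient is governed by local quantities.

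The network constant is exact for cell-by-cell certificates, but we have not determined the exact worst case of $T^*/D^*$. It lies in $[11/16,\,7/10]$ for $K=1$, and in $[1/\sqrt2,\,5/7]$ for $\sigma\le1$. All results assume fixed intercell interference, and do not address base-stations that lower their total power to help their neighbors.

## Appendix I: Proof of Proposition 1

Let $r=\sqrt{1+\sigma}$ and $g(x)=x/(1+\sigma(1-x))$. We first record three properties of a single utility.

*Lemma 1:* Let $c=\theta+a$, $0<w\le1$, $0\le x\le1$, and $\omega=\theta w/c$.

(a) $U(xw)\ge\dfrac{x(1-\omega)}{1-x\omega}\,U(w)=\dfrac{x}{1+\theta s(w)(1-x)}\,U(w)$.

(b) The ratio $U(p)/p$ tends to $\kappa/c$ as $p\to0$. It is nondecreasing for $p\le p^\circ$ and nonincreasing for $p\ge p^\circ$.

(c) $U(xw)\ge g(x)\,U(w)$.

*Proof:* Both coefficients in (a) equal $s(xw)/s(w)$. Hence, (a) holds because $\phi(s)/s$ is nonincreasing.

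The limit in (b) follows from $\phi(s)/s\to\kappa$. On the convex part of $U$, the ratio is nondecreasing because $U(0)=0$. On the concave part, every set $\{p:U(p)\ge tp\}$ is an interval, so the ratio is first nondecreasing and then nonincreasing. This proves (b).

Part (c) follows from (a) if $w\le p^\circ$, and from (b) if $xw\ge p^\circ$. Otherwise, $xw<p^\circ<w$. Put $x'=xw/p^\circ\ge x$. Then

$$U(xw)\ge g(x')\,U(p^\circ)\ge g(x')\frac{p^\circ}{w}\,U(w)=\frac{x\,U(w)}{1+\sigma(1-x')}\ge g(x)\,U(w).\quad■$$

Now let $T=\max\{T',T''\}$ and $E=v_0+xv-T$. We may assume that $E>0$. Note that $T\ge v$ and $E\le xv-U_j(y)$.

*The bound $\Gamma_\sigma$.* By Lemma 1(c) and the Cauchy–Schwarz inequality,

$$\frac ET\le x-g(x)=\frac{r^2-1}{r^2/x+1/(1-x)}\le\frac{r^2-1}{(r+1)^2}=\Gamma_\sigma-1.$$

*The bound $\Gamma_K$.* Since $E>0$, we have $U_j(y)/y<U_j(w)/w$. Hence, $\theta>0$ by Lemma 1(a), and $y<p_j^\circ$ by Lemma 1(b). Let $\eta=\theta y/(\theta+a_j)\in(0,1)$. The same two parts of the lemma give

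$$U_j(y)\ge\frac{x-\eta}{1-\eta}\,v,\qquad U_j(y)\ge\frac{\kappa_j\eta}{\theta}.$$

Every other mobile has $1-w_i\ge y$, so

$$v_0\le\sum_{i\ne j}\frac{\kappa_iw_i}{\theta y}\le\frac{K\kappa_j(1-y)}{\theta y}.$$

Put $u=T-v_0\ge U_j(y)$, so that $E=xv-u$. The three inequalities above imply

$$E\le\eta\,(v-u),\qquad \eta\,v_0\le\frac{K(1-y)}{y}\,u. \tag{5}$$

We next bound $T''$. Let $\tau=(1-w)/(1-y)$ and $\beta=\tau x=(x-y)/(1-y)$. The function $(1-\omega)/(1-\tau\omega)$ is decreasing in $\omega$ and equals $x$ at $\omega=1-y$. For every $i\ne j$, we have $\theta w_i/(\theta+a_i)\le1-y$. Thus, Lemma 1(a) gives $U_i(\tau w_i)\ge\beta U_i(w_i)$, and

$$T\ge v+\beta v_0. \tag{6}$$

By (6), $v-u\le(1-\beta)v_0$. Using (5) and $(1-\beta)(1-y)=1-x$, we obtain

$$yE\le K(1-x)\,u. \tag{7}$$

Also by (6),

$$E\le x\big(T-\beta(T-u)\big)-u=x(1-\beta)T-(1-x\beta)\,u. \tag{8}$$

Eliminating $u$ from (7) and (8) gives

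$$\big[K(1-x)+y(1-x\beta)\big]\,E\le Kx(1-x)(1-\beta)\,T.$$

Since $x-y=\beta(1-y)$, the bracket equals

$$(1-\beta)\big[K(1-x)+x\big]+\beta(1-x)(K-1+y).$$

The last term is nonnegative, and $\beta<1$. Therefore, by the Cauchy–Schwarz inequality,

$$\frac ET\le\frac{K}{K/x+1/(1-x)}\le\frac{K}{(1+\sqrt K)^2}=\Gamma_K-1.$$

## Appendix II: Proof of Corollary 1

Assume that $S$ is nonempty, and let $\lambda$ attain the minimum in (2). Let $\underline w_i$ and $\overline w_i$ be the smallest and largest best responses at $\lambda$. The right derivative of the function in (2) is $1-\sum_i\underline w_i$. For $\lambda>0$, its left derivative is $1-\sum_i\overline w_i$. For $\lambda=0$, every $\overline w_i$ equals one. In both cases,

$$\sum_i\underline w_i\le1\le\sum_i\overline w_i.$$

Increase the powers from $\underline w_i$ to $\overline w_i$, one mobile at a time, until their sum is one. All mobiles except possibly one, say $j$, then receive best responses $w_i$, and $j$ receives some $y\in[\underline w_j,\overline w_j]$. If $y$ is also a best response, the throughput is $\lambda+\sum_i\pi_i(\lambda)=D^*(S)$.

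Otherwise, we claim that $\underline w_j=0$. If $0<\underline w_j<p_0$, the convex function $U_j(p)-\lambda p$ on $[0,p_0]$ has an interior maximum. It is then constant, which contradicts the minimality of $\underline w_j$. If $\underline w_j\ge p_0$, concavity makes $y$ a best response. This proves the claim.

Hence, $\pi_j(\lambda)=0$. With $w=\overline w_j$, we have $0<y<w$ and $v=\lambda w$, so

$$D^*(S)=\lambda+v_0-\lambda(1-y)=v_0+xv.$$

By Proposition 1, the better allocation in (3) has the required throughput.

## Appendix III: Proof of Proposition 2

We specify mobiles through $\phi$. Let $\phi$ be nonzero, bounded, continuous, and nondecreasing, with $\phi(s)/s$ bounded and nonincreasing. Then $\phi$ arises from (1) with $R^{\max}=\sup\phi$ and $f(\gamma)=\phi(\gamma R^{\max}/W)/R^{\max}$.

Call two mobiles 0 and 1 a *critical pair* at $x\in(0,1)$ if the following hold:

- $U_0$ is convex on $[0,1]$.
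- $U_1$ is convex on $[0,1-x]$ and equals a constant $v_0$ on $[1-x,1]$.
- $v_0+U_0(x)\le v$, where $v=U_0(1)$.

The optimum of a critical pair is $v$. Indeed, $U_0(p)+U_1(1-p)\le v$ for $p\le x$. On $[x,1]$, this sum is convex, is at most $v$ at $x$, and equals $v$ at 1. Its Lagrangian bound is at least $v_0+xv$, because for every $\lambda$,

$$\lambda+\pi_1(\lambda)+\pi_0(\lambda)\ge\lambda+\big[v_0-\lambda(1-x)\big]+x(v-\lambda)=v_0+xv.$$

(a) Take $\theta=\min\{\sigma,1\}$. Give both mobiles the value $a=1$ if $\sigma\le1$, and $a=1/\sigma$ otherwise. Then $a\,s(p)=g(p)$. For any $x\in(0,1)$, let

$$\phi_0(s)=\min\{1,as\},\qquad \phi_1(s)=v_0\min\Big\{1,\frac{as}{g(1-x)}\Big\},\qquad v_0=1-g(x). \tag{9}$$

This is a critical pair with $v=1$ and with the prescribed $\sigma$. At $x=r/(r+1)$, we have $v_0=x$, so $v_0+xv=\Gamma_\sigma$. Corollary 1 gives the reverse inequality.

(b) Take $\theta=1$, $x=\sqrt K/(1+\sqrt K)$, $a_0=x/K$, and $c=1+a_0$. Let $s'=x/(c-x)$ and $s''=K/x$, which are the SINRs of mobile 0 at powers $x$ and 1. For $a_1>0$, let

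$$\phi_0(s)=\frac{\min\{s,s''\}}{1+\min\{s,s'\}},\qquad \phi_1(s)=K\min\Big\{s,\frac{1-x}{x+a_1}\Big\}. \tag{10}$$

Then $\kappa_0=1$ and $\kappa_1=K$. We have $U_0(p)=p/c$ for $p\le x$, and $U_0(p)=(1-x/c)\,p/(c-p)$ for $p\ge x$. Both pieces are convex, and the slope increases from $1/c$ to $1/(c-x)$ at $x$. Hence, $U_0$ is convex. Further,

$$v=\frac Kx-\frac Kc,\qquad v-U_0(x)=\frac{K(1-x)}{x},\qquad v_0=\frac{K(1-x)}{x+a_1}.$$

Thus, the pair is critical. As $a_1\to0$,

$$\frac{v_0+xv}{v}\to x+\frac{(1-x)c}{c-x}=1+\frac{x(1-x)}{1-x+x/K}=\Gamma_K.$$

## Appendix IV: Proof of Proposition 3

Call $\pi_i(\bar\lambda)-(v_i-\lambda_hw_i)\ge0$ the *shortfall* of a mobile $i\in S_h$.

*Lemma 2:* At all times, every $S_h$ is solvent, and every mobile with a contract has shortfall at most $\epsilon v_i$. A content mobile stays content until its own base-station raises its price.

*Proof:* Inequality (4) holds initially. A new contract does not increase its left side or decrease its right side. A release is made only if it preserves (4). A price is raised only when $w(S_h)>1$, in which case the left side is nonpositive at any price.

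Since prices never fall, $\pi_i(\bar\lambda)$ never rises. Hence, a shortfall cannot grow while $\lambda_h$ is unchanged. It is zero when the contract is made and immediately before every raise at $h$. A raise adds at most $\epsilon v_i/w_i$ to $\lambda_h$, and so at most $\epsilon v_i$ to the shortfall. ■

Call a base-station *settled* in a slot if it does not raise its price in that slot.

*Lemma 3:* If $h$ is settled, then $T_h\ge\rho_\epsilon\big[\lambda_h+\sum_{i\in S_h}\pi_i(\bar\lambda)\big]$, where $S_h$ is taken after Step 2.

*Proof:* Let $Z(S)=v(S)+\lambda_h(1-w(S))$. Solvency of $S$ is equivalent to $v(S)\ge\rho Z(S)$. We first show that

$$T_h\ge\rho Z(S_h),\qquad v(S_h)\le2T_h. \tag{11}$$

If $w(S_h)\le1$, then $T_h\ge v(S_h)$, and (11) follows from Lemma 2.

Otherwise, $h$ is blocked on some $j$. Let $S=S_h\setminus\{j\}$, $v_0=v(S)$, $v=v_j$, and $y=1-w(S)$. Since $S$ is not solvent, $y>0$. Since $w(S_h)>1$, we have $x=y/w_j<1$. For every $\lambda\ge0$,

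$$\lambda+\sum_{i\in S_h}\pi_{ih}(\lambda)\ge\lambda+\big[v_0-\lambda(1-y)\big]+x(v-\lambda w_j)=v_0+xv.$$

Write $Y=v_0+xv$. Then $D_h^*(S_h)\ge Y$, and Step 3 gives

$$T_h\ge\max\{v_0,\ v,\ Y/\Gamma\}. \tag{12}$$

In the CDMA model with $\Gamma\ge\Gamma^\circ$, the better allocation in (3) also satisfies (12), by Proposition 1. Nothing else about the allocation is used below.

The second inequality in (11) follows from (12). For the first, note that $v_0=Y-xv\ge Y-xT_h$. Hence,

$$(1-x)v_0+xT_h\ge(1-x)Y+x^2T_h\ge\Big(1-x+\frac{x^2}{\Gamma}\Big)Y\ge\Big(1-\frac\Gamma4\Big)Y=\rho Y.$$

On the other hand, $Z(S)=v_0+\lambda_hxw_j$ and $Z(S_h)=v_0+v-\lambda_h(1-x)w_j$. Thus, $Y=(1-x)Z(S)+xZ(S_h)$, and

$$x\big[T_h-\rho Z(S_h)\big]\ge(1-x)\big[\rho Z(S)-v_0\big]>0,$$

where the last step holds because $S$ is not solvent. This proves (11).

Finally, Lemma 2 and (11) give

$$\lambda_h+\sum_{i\in S_h}\pi_i(\bar\lambda)\le Z(S_h)+\epsilon v(S_h)\le\Big(\frac1\rho+2\epsilon\Big)T_h=\frac{T_h}{\rho_\epsilon}.\quad■$$

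We now count the raises. At a raise, all members of $S_h$ are content, so

$$\lambda_h\le v_i/w_i\le\lambda_{ih}^{\max},\qquad i\in S_h.$$

At the first raise, $\lambda_h=0$, so contentment gives $v_i\ge U_{ih}(1)$. The new price is therefore at least $\epsilon\min_iU_{ih}(1)$. Each later raise multiplies the price by at least $1+\epsilon$. Hence, a $k$th raise with $k\ge2$ requires $\epsilon(1+\epsilon)^{k-2}\le H$, which gives $k\le N$.

By Lemma 2, a mobile is released only if its base-station has raised its price during the current contract. Different contracts of one mobile occupy disjoint periods. Thus, each mobile is released at most $\Delta N$ times.

At most $(B+M\Delta)N$ slots contain a raise or a release. After a slot with neither, every mobile without a contract has $\pi_i(\bar\lambda)=0$, and all later slots have the same prices and contracts. Assign these mobiles to arbitrary candidate base-stations with zero power. By Lemma 3, the allocation is $\rho_\epsilon$-certified. Hence, $T^*\ge\rho_\epsilon D^*$, and letting $\epsilon\to0$ completes the proof.

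## Appendix V: Proof of Proposition 4

Fix an optimal solution $(d_i^*,p_i^*)$ of (A), and let $U_i^*$ be the throughput of mobile $i$ in it. Say that $i$ is *disturbed* in a slot if it is released, or if some base-station in $\mathcal B_i$ raises its price. By Proposition 3, each mobile is disturbed in at most $2\Delta N$ slots.

Let $Q_t$ be the set of mobiles not disturbed in slot $t$, and let $\bar\lambda$ be the prices of that slot. For $i\in Q_t$, the base-station $d_i^*$ is settled. Moreover, after Step 2, either $\pi_i(\bar\lambda)=0$ or $i$ has a contract at a settled base-station. Therefore, by Lemma 3,

$$\sum_{i\in Q_t}U_i^*\le\sum_{i\in Q_t}\big[\pi_i(\bar\lambda)+\lambda_{d_i^*}p_i^*\big]\le\sum_{h\text{ settled}}\Big[\lambda_h+\sum_{i\in S_h}\pi_i(\bar\lambda)\Big]\le\frac1{\rho_\epsilon}\sum_hT_h.$$

When this is summed over $t=1,\ldots,n$, each $U_i^*$ appears on the left at least $n-2\Delta N$ times, which proves the proposition.

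## Appendix VI: Proof of Proposition 5

Take a critical pair at $x$ from Appendix III, and rescale throughput so that $v=1$. Give each of two base-stations its own copy of mobile 1, which can use only that base-station. Let a single mobile 0 have the same utility at both. This network has the same $\sigma$ and $K$ as the pair.

By symmetry, we may assume that mobile 0 is assigned to base-station 1. Then $T_1\le1$ and $T_2\le v_0$. For any prices,

$$\pi_0(\bar\lambda)\ge\max\{1-\lambda_1,\,1-\lambda_2\}\ge1-x\lambda_1-(1-x)\lambda_2.$$

The copy of mobile 1 at $h$ has net utility at least $v_0-(1-x)\lambda_h$. Hence,

$$D_1\ge v_0+1-(1-x)\lambda_2,\qquad D_2\ge v_0+x\lambda_2,$$

and so

$$xD_1+(1-x)D_2\ge v_0+x. \tag{13}$$

(a) Use (9) with $x=v_0=\Gamma_\sigma/2$. If an allocation is $\alpha$-certified, then (13) gives $x+(1-x)v_0\ge\alpha(v_0+x)$. Hence, $\alpha\le1-x/2=1-\Gamma_\sigma/4$.

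(b) For $x=1/2$, inequality (13) gives $D^*\ge1+2v_0$, while $T^*\le1+v_0$. In (9), $v_0=(1+\sigma)/(2+\sigma)$ at $x=1/2$. Hence, $T^*/D^*\le(3+2\sigma)/(4+3\sigma)$.

(c) For $K=1$, the pair (10) has $x=1/2$. After rescaling, $v_0\to3/4$ as $a_1\to0$. The bound $(1+v_0)/(1+2v_0)$ from part (b) therefore tends to $7/10$.

## References

[1] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Joint resource allocation and base-station assignment for the downlink in CDMA networks," *IEEE/ACM Trans. Netw.*, vol. 14, no. 1, pp. 1–14, 2006.

[2] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Downlink power allocation for multi-class wireless systems," *IEEE/ACM Trans. Netw.*, vol. 13, no. 4, pp. 854–867, 2005.

[3] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

[4] Y. Bi and A. Tang, "Duality gap estimation via a refined Shapley–Folkman lemma," *SIAM J. Optim.*, vol. 30, no. 2, pp. 1094–1118, 2020.

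[5] K. Shen and W. Yu, "Distributed pricing-based user association for downlink heterogeneous cellular networks," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 6, pp. 1100–1113, 2014.

[6] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, vol. 36, no. 3, pp. 416–431, 2011.

[7] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e," in *Proc. IEEE FOCS*, 2006, pp. 667–676.

[8] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Comput.*, vol. 39, no. 6, pp. 2189–2211, 2010.

[9] A. Srinivasan, "Budgeted allocations in the full-information setting," in *Proc. APPROX*, 2008.

[10] C. Kalaitzis, "An improved approximation guarantee for the maximum budgeted allocation problem," in *Proc. ACM-SIAM SODA*, 2016.

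[11] N. Kell and K. Sun, "Approximations for allocating indivisible items with concave-additive valuations," arXiv:2109.00081.

[12] P. Lai, R. Fan, W. Zhang, and F. Liu, "Utility maximizing thread assignment and resource allocation," arXiv:1507.01101.

[13] N. Andelman and Y. Mansour, "Auctions with budget constraints," in *Proc. SWAT*, 2004.

[14] P. Floréen, P. Kaski, V. Polishchuk, and J. Suomela, "Almost stable matchings by truncating the Gale–Shapley algorithm," *Algorithmica*, vol. 58, no. 1, pp. 102–118, 2010.
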